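\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOp}{\widetilde{O}_p}

\begin{document}

\title{Cube-root coverage error of two-sample empirical likelihood for quantile estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the coverage error of the two-sample empirical likelihood for quantiles, quantile regression and instrumental variable quantile regression. With total sample size $N$, the error is of exact order $N^{-1/3}$. This is larger than both the $N^{-1}$ of smooth estimating equations and the $N^{-1/2}$ of a single quantile. The leading term is always positive, and its coefficient is the expected maximum of a Brownian field with parabolic drift. No Bartlett factor removes it. In the just-determined case the bootstrap overestimates it by the universal factor $2^{2/3}$, and so turns overcoverage into undercoverage of the same order. An extended empirical likelihood whose similarity mapping contracts the contours does remove it, leaving an error of order $N^{-1/2}$ up to logarithms, even for over-determined equations. For two quantiles we give the coefficient explicitly and find the smallest limiting coverage over all continuous populations.
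\end{abstract}

\section{Introduction}

Many comparisons of two populations concern the difference between two parameters defined by estimating equations. Empirical likelihood (Owen, 2001; Qin and Lawless, 1994) gives a confidence region for such a difference after the common part of the two parameters has been profiled out. For smooth estimating functions its accuracy is well understood: the coverage error is $O(N^{-1})$, and a Bartlett correction reduces it to $O(N^{-2})$. See DiCiccio et al. (1991) and, for nuisance parameters, Chen and Cui (2006). Tsao and Wu (2014) studied the two-sample problem for twice differentiable estimating functions. They used the composite similarity mapping of Tsao and Wu (2013) to enlarge the regions and to reproduce the effect of the Bartlett correction.

Differentiability excludes medians, other quantiles and quantile regression, where empirical likelihood is especially attractive because it needs no density estimate. For one quantile, Chen and Hall (1993) noted that the coverage error is of order $N^{-1/2}$ and showed that smoothing reduces it. Whang (2006) and Otsu (2008) developed smoothed versions for regression. For the unsmoothed statistic with nuisance parameters, Molanes Lopez et al. (2009) and Parente and Smith (2011) proved the chi-square limit. We know of no result on the size of the error in that limit. Miller (2024) reported that an essentially identical likelihood ratio interval for two quantiles is conservative in simulations, and suggested multiple comparisons as the cause.

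In this paper we find the error. Our main result is the expansion
\[
P\{l(\pi_0)\le c\}=\Psi_r(c)+\kappa\,c^{2/3}\psi_r(c)\,N^{-1/3}+o(N^{-1/3}),\qquad \kappa>0,
\]
where $l(\pi_0)$ is the empirical log-likelihood ratio at the true difference, and $\Psi_r$ and $\psi_r$ are the $\chi^2_r$ distribution function and density. The mechanism is as follows. Moving the nuisance parameter by $s$ standard errors costs about $s^2$, but it exposes fresh noise of size $N^{-1/4}s^{1/2}$. Profiling exploits this noise, and the two effects balance at $s=N^{-1/6}$.

A balance of this kind underlies the corrections for maxima in Daniels (1974) and Barbour (1975), the cube-root estimators of Kim and Pollard (1990), and misspecified non-smooth moment models (Hong and Li, 2024). The extra noise that the bootstrap adds in cube-root problems is known from Abrevaya and Huang (2005) and Sen et al. (2010). In our problem the model is correct and the estimator is root-$N$ consistent. The cube-root term lies beneath random terms of the larger order $N^{-1/4}$, and we must show that these do not affect coverage at that order.

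Section 2 gives the expansion for the original empirical likelihood (OEL) and shows that the Bartlett correction and the bootstrap both fail to improve its order. Section 3 constructs an extended empirical likelihood (EEL) that succeeds. Section 4 treats two applications, the comparison of two quantiles and of two regression models. All proofs are in the Appendix.

\section{Two-sample original empirical likelihood (OEL) for quantile estimating equations}

Let $(y_i,x_i,z_i)\in\R\times\R^p\times\R^q$, $i=1,\dots,N$, be independent, where $q\ge p$. The first $n_1=m$ observations come from population 1 and the other $n_2=n$ from population 2, and $m/N\to\rho\in(0,1)$. For a fixed $\tau\in(0,1)$, the estimating function is
\[
g(y,x,z;\theta)=z\{I(y\le x^T\theta)-\tau\}.
\]
The choice $x=z=1$ gives a quantile, $z=x$ gives quantile regression, and a general $z$ gives instrumental variable quantile regression. The true parameters are $\theta_{10}$ and $\theta_{20}$, and we want to make inference on $\pi_0=\theta_{20}-\theta_{10}$. We assume the following for each population $k=1,2$.

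\medskip
{\em Condition 1.} The vectors $x$ and $z$ are bounded. At $\theta_{k0}$, the function $g$ has mean zero and a positive definite covariance matrix $V_k$.

{\em Condition 2.} In a fixed neighbourhood of zero, the residual $e=y-x^T\theta_{k0}$ has a conditional density $f_k(\cdot\mid x,z)$ that is bounded and Lipschitz, uniformly in $(x,z)$.

{\em Condition 3.} The matrix $E\{f_k(0\mid x,z)zx^T\}$ has rank $p$, and $\|Eg(y,x,z;\theta)\|$ is bounded away from zero outside each neighbourhood of $\theta_{k0}$.
\medskip

When $z=x$, the second part of Condition 3 follows from the first by convexity of the check loss. Define
\[
l_k(\theta)=-2\sup\Big\{\sum_i\log(n_kw_i):\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_ig(y_i,x_i,z_i;\theta)=0\Big\},
\]
with sums over sample $k$. The two-sample OEL and its confidence regions are
\[
l(\pi)=\min_{\theta_2-\theta_1=\pi}\{l_1(\theta_1)+l_2(\theta_2)\},\qquad {\mathcal C}(c)=\{\pi:l(\pi)\le c\}.
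\]
Each $l_k$ takes finitely many values, so minima are attained. Let $\tilde\theta_k$ minimize $l_k$, and put $\tilde\pi=\tilde\theta_2-\tilde\theta_1$.

To state the expansion we need some notation. Put
\begin{align*}
a_i&=\big((N/m)^{1/2}V_1^{-1/2}z_i,\ 0\big), & b_i&=(x_i,0) &&\text{in sample 1},\\
a_i&=\big(0,\ (N/n)^{1/2}V_2^{-1/2}z_i\big), & b_i&=(0,x_i) &&\text{in sample 2},
\end{align*}
regarded as columns in $\R^{2q}$ and $\R^{2p}$. With $k(i)$ the population of observation $i$, define a finite measure and a matrix by
\[
\mu(A)=\frac1N\sum_{i=1}^NE\big[f_{k(i)}(0\mid x_i,z_i)\,I\{(a_i,b_i)\in A\}\big],\qquad D=\int ab^T\,d\mu .
\]
The matrix $D$ has rank $2p$, and we write $D^+=(D^TD)^{-1}D^T$. The nuisance directions form the subspace $T=\{(u,u):u\in\R^p\}$. The orthogonal complement $(DT)^\perp$ has dimension
\[
r=2q-p .
\]
Throughout, $\omega$ is uniformly distributed on the unit sphere of $(DT)^\perp$.

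Let $\Pi_\lambda$ be a Poisson process of points $(v,a,b)$, $v\in\R$, with intensity $\lambda\,dv\,d\mu$, independent of $\omega$. Let $\bar\Pi_\lambda$ be this process minus its intensity, and set
\[
W_\lambda(s)=\lambda^{-1/2}\int a\{I(v\le b^Ts)-I(v\le0)\}\,d\bar\Pi_\lambda .
\]
With $L=\log N$ and $\lambda=(cN)^{1/3}$, define
\begin{equation}
\kappa_N(c)=E\sup_{s\in T,\ \|s\|\le L}\{2\omega^TW_\lambda(s)-\|Ds\|^2\}. \label{kN}
\end{equation}
Its Gaussian counterpart, in which $m/N$ is replaced by $\rho$, is
\begin{equation}
\kappa=E\sup_{s\in T}\{2\omega^TW(s)-\|Ds\|^2\}. \label{k}
\end{equation}
Here $W$ is the continuous centred Gaussian field, independent of $\omega$, with
\[
E\{W(s)W(s')^T\}=\tfrac12\int aa^T\{|b^Ts|+|b^Ts'|-|b^T(s-s')|\}\,d\mu .
\]

A statement holds {\em with high probability} if, for every $K$, it fails with probability $O(N^{-K})$; the constants $C$ in the statement may depend on $K$. We write $\tOp(d_N)$ for a variable bounded by $d_NL^C$ with high probability, and $\tO(d_N)$ for a non-random quantity with such a bound.

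The key step is a representation that separates the limiting normal vector from the local noise. For $t=(t^{(1)},t^{(2)})\in\R^{2p}$ let
\[
\ell(t)=l_1(\theta_{10}+N^{-1/2}t^{(1)})+l_2(\theta_{20}+N^{-1/2}t^{(2)}),
\]
so that $l(\pi_0)=\min_{t\in T}\ell(t)$. Let $\tilde t$ correspond to $(\tilde\theta_1,\tilde\theta_2)$.

\medskip
\noindent{\bf Lemma 1.} {\em Under Conditions 1, 2 and 3, the probability space can be enlarged to carry a vector $Z\sim N(0,I_{2q})$ and a process $\Pi=\Pi_{\sqrt N}$, independent of each other, such that the field
\[
\xi(t)=N^{-1/2}\int_{|v|\le L^2}a\{I(v\le b^Tt)-\tau\}\,d\bar\Pi
\]
has the following properties.

(i) $\ell(t)=\|Z+Dt+\xi(t)\|^2+\tOp(N^{-1/2})$, uniformly in $\|t\|\le2L$.

(ii) With high probability, $\ell(t)\ge L^2/C$ for all $\|t\|\ge L/2$.

(iii) With high probability, for all $\|t\|,\|t'\|\le 2L$,
\begin{equation}
\|\xi(t)\|\le L^CN^{-1/4},\qquad \|\xi(t)-\xi(t')\|\le C\{N^{-1/4}(L\|t-t'\|)^{1/2}+LN^{-1/2}\}. \label{mod}
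\end{equation}

(iv) $\tilde t=-D^+Z+\tOp(N^{-1/6})$. If $p=q$, the remainder is $\tOp(N^{-1/4})$.}

\medskip
\noindent{\bf Theorem 1.} {\em Under Conditions 1, 2 and 3, uniformly for $c$ in compact subsets of $(0,\infty)$,
\begin{equation}
P\{l(\pi_0)\le c\}=\Psi_r(c)+\kappa_N(c)\,c^{2/3}\psi_r(c)\,N^{-1/3}+\tO(N^{-1/2}), \label{main}
\end{equation}
and $\kappa_N(c)\to\kappa$. Moreover, $0<\kappa<\infty$.}
\medskip

Thus the OEL region eventually overcovers at each confidence level, for every pair of populations that satisfies the conditions. The number of degrees of freedom is $2q-p$, which agrees with the value $q$ stated by Tsao and Wu (2014) in the just-determined case $p=q$.

There are two standard ways to improve a chi-square calibration. The Bartlett correction rescales the statistic by a factor that does not depend on the confidence level. The bootstrap resamples each sample with replacement and computes the OEL $l^\dagger(\tilde\pi)$ of the resamples. It then replaces the $(1-\alpha)$ quantile $c_\alpha$ of $\Psi_r$ by the conditional $(1-\alpha)$ quantile $\hat c_\alpha$ of $l^\dagger(\tilde\pi)$.

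\medskip
\noindent{\bf Theorem 2.} {\em Assume Conditions 1, 2 and 3.

(i) For any sequence of constants $\eta_N>0$ and any $0<c_1<c_2$,
\[
\liminf_{N\to\infty}N^{1/3}\max_{j=1,2}\big|P\{l(\pi_0)\le\eta_Nc_j\}-\Psi_r(c_j)\big|>0 .
\]

(ii) If $p=q$, then for every $\alpha\in(0,1)$,
\[
P\{l(\pi_0)\le\hat c_\alpha\}=1-\alpha-(2^{2/3}-1)\,\kappa\,c_\alpha^{2/3}\psi_p(c_\alpha)\,N^{-1/3}+o(N^{-1/3}).
\]}

A resample carries the roughness of the original sample as well as its own. The local variance is therefore doubled, and the bootstrap corrects for $2^{2/3}\kappa$ instead of $\kappa$.

\medskip
\noindent{\em Remark.} The proof of Theorem 1 uses the two-sample form of $T$ only to show that $\kappa>0$. Expansion (\ref{main}) therefore holds for any fixed number of samples and any non-zero subspace $T$, provided that $r$, now the total number of equations minus $\dim T$, is positive. In one sample, $\kappa>0$ whenever an intercept is profiled out and $E\{f(0\mid x,z)zz^T\}$ is positive definite, since $\omega^TW$ then has positive variance in the intercept direction. This covers the test of a slope in quantile regression and the test of over-identifying restrictions. The expansion also holds for the continuously updated quadratic criterion, which satisfies the two bounds in Step 1 of the proof of Lemma 1.

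\section{Two-sample extended empirical likelihood (EEL) for quantile estimating equations}

\subsection{Composite similarity mapping}

The mapping of Tsao and Wu (2013, 2014) rescales the level-$c$ contour of the OEL about $\tilde\pi$ by a factor $\gamma(c)$. Since our $l$ is a step function, we apply it to regions rather than contours and define the EEL region by
\begin{equation}
{\mathcal C}^*(c)=\tilde\pi+\gamma(c)\{{\mathcal C}(c)-\tilde\pi\}. \label{eel}
\end{equation}
This region has the shape of the OEL region, and no assumption on the nesting of contours is needed. Factors of the form $1+O(N^{-1})$, which suit smooth equations, leave the leading term in (\ref{main}) unchanged. What makes the mapping useful here is that $\gamma$ may depend on $c$, so that it can match the power $c^{2/3}$.

\subsection{Estimation of the coefficient}

Shifting all residuals by a small amount produces a new copy of the local noise. We estimate (\ref{kN}) by averaging over such shifts. Let $\hat e_i$ be the residuals at $\tilde\theta_k$. Let $\hat a_i$ be $a_i$ with $V_k$ replaced by the sample second-moment matrix of $g$ at $\tilde\theta_k$. With $h=N^{-1/3}$ and $\lambda=(cN)^{1/3}$, put
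\begin{align*}
\hat D&=\frac1{2Nh}\sum_{i=1}^N\hat a_ib_i^T\,I(|\hat e_i|\le h),\\
\hat W_u(s)&=\lambda^{-1/2}\sum_{i=1}^N\hat a_i\{I(\hat e_i\le u+\lambda b_i^Ts/N)-I(\hat e_i\le u)\}-\lambda^{1/2}\hat Ds,\\
\hat\kappa(c)&=\frac1{2h}\int_{-h}^hE_{\hat\omega}\sup_{s\in T,\ \|s\|\le L}\{2\hat\omega^T\hat W_u(s)-\|\hat Ds\|^2\}\,du .
\end{align*}
Here $E_{\hat\omega}$ is the average over the unit sphere of $(\hat DT)^\perp$. We set $\hat\kappa(c)=0$ if a second-moment matrix is singular. In all cases $\hat\kappa(c)\ge0$.

\medskip
\noindent{\bf Lemma 2.} {\em Under Conditions 1, 2 and 3, $\hat\kappa(c)=\kappa_N(c)+\tOp(N^{-1/6})$ for each $c>0$.}

\subsection{Accuracy of the extended empirical likelihood}

\noindent{\bf Theorem 3.} {\em Assume Conditions 1, 2 and 3, with any $q\ge p$. Let ${\mathcal C}^*(c)$ be given by (\ref{eel}) with
\[
\gamma(c)=\Big\{1+\frac{r\,\hat\kappa(c)}{2p\,(cN)^{1/3}}\Big\}^{-1}.
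\]
Then, for each $c>0$,
\[
P\{\pi_0\in{\mathcal C}^*(c)\}=\Psi_r(c)+\tO(N^{-1/2}).
\]}

Up to logarithms, the EEL recovers the accuracy that the OEL has for a single quantile. The ratio $r/p$ appears because the mapping acts on only $p$ of the $r$ degrees of freedom. We do not claim that the remainder is sharp. Methods that change the statistic can attain smaller orders under additional smoothness; see Chen and Hall (1993) and, for two quantiles, Goldman and Kaplan (2018).

\section{Applications and numerical comparison}

\subsection{Application 1: Comparing two quantiles}

Let $x=z=1$, let $f_1$ and $f_2$ be the two densities at their $\tau$ quantiles, and put $\rho_1=\rho$ and $\rho_2=1-\rho$. For $s=(u,u)$ we have $Ds=ud$, where $d=(\rho_1^{1/2}f_1,\rho_2^{1/2}f_2)/\{\tau(1-\tau)\}^{1/2}$. Also $\omega^TW(s)=\sigma B(u)$, where $B$ is a two-sided Brownian motion and $\sigma^2=(\omega_1^2f_1+\omega_2^2f_2)/\{\tau(1-\tau)\}$. Brownian scaling gives
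\[
\kappa=M_0\Big(\frac{4\sigma^2}{\|d\|}\Big)^{2/3}
=\frac{M_0\,\{4f_1f_2(\rho_1f_1+\rho_2f_2)\}^{2/3}}{\{\tau(1-\tau)\}^{1/3}\,(\rho_1f_1^2+\rho_2f_2^2)},
\]
where $M_0=E\max_u\{B(u)-u^2\}\approx0.7907$. This is $2^{-1/3}$ times the value $0.99619$ for drift $u^2/2$ given by Janson et al. (2010).

For two medians with $f_1=f_2$ we obtain $\kappa=4M_0\approx3.163$. Table 1 shows how slowly the leading term decays. At the 95\% level the contraction in Theorem 3 is approximately $\gamma^{-1}=1+1.01N^{-1/3}$, which is $1.08$ with a thousand observations in each sample.

\begin{table}[h]
\centering
\caption{Leading term of the OEL overcoverage, in percentage points, for two medians with $f_1=f_2$. The entries are values of $100\,\kappa c^{2/3}\psi_1(c)N^{-1/3}$, not simulation results.}
\medskip
\begin{tabular}{rccc}\hline
$N$ & 90\% level & 95\% level & 99\% level\\ \hline
2,000 & 3.06 & 1.84 & 0.50\\
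20,000 & 1.42 & 0.85 & 0.23\\
200,000 & 0.66 & 0.40 & 0.11\\ \hline
\end{tabular}
\end{table}

Since the one-sample OEL for a quantile is distribution-free, one may ask whether the two-sample OEL stays conservative without Conditions 2 and 3. It does not, and the worst case can be found exactly. Write $\bar\Phi$ for the standard normal upper tail.

\medskip
\noindent{\bf Theorem 4.} {\em Let $x=z=1$, and let the infimum below run over all continuous distribution functions $F_1,F_2$ with $F_k(\theta_{k0})=\tau$. For each $c>0$,
\[
\lim_{N\to\infty}\ \inf_{F_1,F_2}P\{l(\pi_0)\le c\}=1-\bar\Phi(\sqrt c)-\bar\Phi(\sqrt c)^2-\tfrac14e^{-c/2}.
\]}

At nominal levels 90\%, 95\% and 99\%, this limit is 88.3\%, 93.8\% and 98.6\%.

\subsection{Application 2: Comparing two quantile regression models}

With more coefficients, profiling has more directions in which to search. Suppose that $\rho=1/2$ and that in both models $z=x$ is uniform on the sphere of radius $p^{1/2}$. Suppose also that the errors are independent of $x$ and have a common density, with value $f>0$ at zero. Then $\omega=(w,-w)/\sqrt2$ for a unit vector $w$, and for $s=(u,u)$,
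\[
\|Ds\|^2=\frac{f^2\|u\|^2}{\tau(1-\tau)},\qquad {\rm var}\{\omega^TW(s)\mid\omega\}=\frac{f\,E\{(w^Tx)^2|x^Tu|\}}{\tau(1-\tau)} .
\]
We show at the end of the Appendix that
\begin{equation}
p^{2/3}/C\le\kappa\le Cp^{2/3}, \label{dim}
\end{equation}
where $C$ depends only on $\tau$. The coefficient of the cube-root term therefore grows without bound with the size of the regression model.

\section{Appendix}

Every variable whose expectation we take has moments bounded by powers of $N$. The exceptional events of high-probability statements therefore contribute negligibly to expectations. By Markov's inequality, the same is true, with high probability, for conditional expectations. We use three standard tools.

\medskip
{\em (A) Gaussian coupling.} Let $U$ be a sum of independent centred vectors in $\R^d$ of norm at most $\beta$, and let $G$ be centred normal with the same covariance. Zaitsev (1987, Theorem 1.1) proved that $P(U\in A)\le P(G\in A^\eta)+C_d\exp\{-\eta/(C_d\beta)\}$ for all Borel sets $A$ and $\eta>0$, where $A^\eta$ is the $\eta$-neighbourhood of $A$. By Strassen's theorem with $\eta=L^2\beta$, there is a coupling with $U-G=\tOp(\beta)$.

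{\em (B) Poisson coupling.} Suppose that each of $N$ independent trials produces a point with probability $\tO(N^{-1/2})$, and that the sub-probability law of the $i$th point is within $\tO(N^{-1})$ of a measure $\nu_i$ in total variation. Then the points can be coupled with a Poisson process of intensity $\sum\nu_i$ so that the two configurations differ in $\tOp(1)$ points. Indeed, couple trial $i$ with a Poisson process of intensity $\nu_i$. The couplings fail independently, each with probability $\tO(N^{-1})$, and with high probability none of these processes has more than $L$ points.

{\em (C) Concentration.} Consider one or two independent groups of points, each consisting of a binomial or Poisson number of i.i.d.\ points, with total expected number at most $J\ge1$. If adding a point changes a functional by at most $\beta$, then the functional differs from its mean by $\tOp(\beta J^{1/2})$. To see this, apply McDiarmid's inequality given the group sizes, and note that the conditional mean is $\beta$-Lipschitz in each size.

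\medskip
\noindent{\bf Proof of Lemma 1}

\smallskip
\noindent Let $S(t)=N^{-1/2}\sum_ia_i\{I(N^{1/2}e_i\le b_i^Tt)-\tau\}$. The vector $S(0)$ has mean zero and identity covariance.

\smallskip
\noindent Step 1. The components of $g$ and $gg^T$, indexed by $\theta$, form bounded VC classes. Hence, with high probability, their sample means are within $C(L/N)^{1/2}$ of their expectations uniformly in $\theta$ (van der Vaart and Wellner, 1996, Theorem 2.14.9). In particular $\sup_t\|S(t)-ES(t)\|\le CL^{1/2}$. Conditions 2 and 3 give $\|ES(t)\|\ge\min(\|t\|,N^{1/2})/C$.

Write $g_i$ for the values of $g$ in sample $k$ at $\theta$, and $\bar g$ for their mean, and let $\|g_i\|\le B_0$. By duality, $l_k(\theta)=2\sup_\nu\sum\log(1+\nu^Tg_i)$. Take $\nu=\bar g/(2B_0^2)$ and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives $l_k(\theta)\ge n_k\|\bar g\|^2/(2B_0^2)$. Thus
\[
\ell(t)\ge\|S(t)\|^2/C\quad\text{for all }t,
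\]
and (ii) follows. For $\|t\|\le2L$ we have $\bar g=\tOp(N^{-1/2})$ and $n_k^{-1}\sum g_ig_i^T=V_k+\tOp(N^{-1/2})$, uniformly. By concavity and Taylor expansion the maximizing $\nu$ is $\tOp(N^{-1/2})$, and so the cubic remainder is $\tOp(N^{-1/2})$. Therefore
\[
\ell(t)=\|S(t)\|^2+\tOp(N^{-1/2})\quad\text{uniformly in }\|t\|\le2L .
\]

\noindent Step 2. Call observation $i$ {\em near} if $N^{1/2}|e_i|\le L^2$, and {\em far} otherwise. For large $N$ and $\|t\|\le2L$ we have $S(t)=S_{\rm near}(t)+S_{\rm far}$, where the second part does not depend on $t$.

By Condition 2 and (B), the near points $(N^{1/2}e_i,a_i,b_i)$ can be coupled with the restriction of $\Pi$ to $|v|\le L^2$ so that they differ in $\tOp(1)$ points. The two intensities differ by $\tO(1)$ in total variation. Each point contributes $O(N^{-1/2})$, so uniformly in $t$,
\begin{equation}
S_{\rm near}(t)-ES_{\rm near}(0)=Dt+\xi(t)+\tOp(N^{-1/2}). \label{near}
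\end{equation}

The coupling uses only the near observations and auxiliary randomness. Let ${\mathcal F}$ be generated by the near observations, their indices and $\Pi$. Given ${\mathcal F}$, the far observations are i.i.d.\ within each sample. Because $ES(0)=0$ and an observation is near with probability $\tO(N^{-1/2})$, the conditional mean of $a_i\{I(e_i\le0)-\tau\}$ for a far observation is $\tO(N^{-1/2})$. The numbers of far observations differ from their means by $\tOp(N^{1/4})$. Since $ES_{\rm far}=-ES_{\rm near}(0)$, it follows that
\[
E(S_{\rm far}\mid{\mathcal F})=-ES_{\rm near}(0)+\tOp(N^{-3/4}),\qquad {\rm var}(S_{\rm far}\mid{\mathcal F})=I_{2q}+\tOp(N^{-1/2}).
\]
Apply (A) conditionally and standardize the resulting normal vector; on the negligible event that the covariance is singular, draw it independently. We obtain a standard normal $Z$, independent of ${\mathcal F}$, with $S_{\rm far}=Z-ES_{\rm near}(0)+\tOp(N^{-1/2})$. Together with (\ref{near}) and Step 1, this proves (i).

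\smallskip
\noindent Step 3. The difference $\xi(t)-\xi(t')$ is a compensated Poisson integral with jumps $O(N^{-1/2})$ and variance $O(N^{-1/2}\|t-t'\|)$. The variance of $\xi(0)$ is $O(L^2N^{-1/2})$. Bernstein's inequality and a union bound give (\ref{mod}) on a grid of mesh $N^{-1/2}$. For each grid point $t$, the number of points of $\Pi$ with $|v-b^Tt|\le CN^{-1/2}$ is Poisson with bounded mean. With high probability all these numbers are $O(L)$. This extends (\ref{mod}) off the grid and proves (iii).

\smallskip
\noindent Step 4. With high probability $\|Z\|\le CL^{1/2}$, so (i) and (ii) give $\|\tilde t\|<L/2$. Put $s=\tilde t+D^+Z$ and $U=Z-DD^+Z$. Expanding $\ell(\tilde t)\le\ell(-D^+Z)$ by (i) and using (\ref{mod}) gives
\[
\|s\|^2\le\tOp(1)\{\|U\|N^{-1/4}\|s\|^{1/2}+N^{-1/4}\|s\|+N^{-1/2}\}.
\]
Hence $s=\tOp(N^{-1/6})$. If $p=q$, then $U=0$ and $s=\tOp(N^{-1/4})$. $\Box$

\medskip
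The next two lemmas serve Theorems 1, 2 and 3. Let $P_T$ be the orthogonal projection onto $DT$, and let $H=DD^+$. Decompose
\[
Z=R\omega-Dt_0,\qquad t_0\in T .
\]
Here $R^2\sim\chi^2_r$, $\omega$ is uniform on the unit sphere of $(DT)^\perp$, $t_0$ is a non-degenerate normal vector in $T$, and the three are independent. All estimates are uniform for $c$ in compact subsets of $(0,\infty)$.

\medskip
\noindent{\bf Lemma 3.} {\em Let $\xi$ be any random field satisfying (\ref{mod}) on $\|t\|\le L$ with high probability. Let ${\mathcal G}$ be a $\sigma$-field, and let $Z\sim N(0,I_{2q})$ be independent of $(\xi,{\mathcal G})$. Suppose that, for a non-random $\epsilon=O(N^{-1/3})$,
\[
Q=\inf\{\|Z+Dt+\xi(t)\|^2:\ t\in T+\epsilon D^+Z,\ \|t\|\le L\}+\tOp(N^{-1/2}).
\]
Put $t_1=t_0+\epsilon\sqrt c\,D^+\omega$ and
\[
\Lambda=\sup_{s\in T,\ \|s\|\le1}\{-2\sqrt c\,\omega^T\xi(t_1+s)-\|Ds+P_T\xi(t_1+s)\|^2\}.
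\]
Then
\[
P(Q\le c\mid{\mathcal G})=\Psi_r(c)+\psi_r(c)\{E(\Lambda\mid{\mathcal G})-2c\epsilon p/r\}+\tOp(N^{-1/2}).
\]}

\noindent{\bf Proof of Lemma 3}

\smallskip
\noindent The points of $T+\epsilon D^+Z$ are $t=t_0+\epsilon RD^+\omega+s$ with $s\in T$. For such a point, $Z+Dt=R(\omega+\epsilon H\omega)+Ds$. Since $H$ is the identity on $DT$, the vector $H\omega$ lies in $(DT)^\perp$. Splitting the norm along $(DT)^\perp$ and $DT$ gives
\begin{align*}
\|Z+Dt+\xi(t)\|^2={}&R^2+2\epsilon R^2\omega^TH\omega+2R\omega^T\xi(t)\\
&+\|Ds+P_T\xi(t)\|^2+\tOp(N^{-1/2}).
\end{align*}
With high probability the infimum may thus be taken over $\|s\|\le1$. Moreover $Q=R^2+\tOp(N^{-1/4})$ and $\Lambda=\tOp(N^{-1/4})$.

Put $\Lambda'=\Lambda-2c\epsilon\,\omega^TH\omega$. If $|R^2-c|>L^CN^{-1/4}$ with $C$ large, then with high probability $Q-c$ and $R^2-c-\Lambda'$ have the same sign. Otherwise, we may replace $R$ by $\sqrt c$ everywhere on the right of the last display except in the first term. By (\ref{mod}) the error is $\tOp(N^{-1/2})$, since the argument of $\xi$ moves by only $\tO(N^{-7/12})$. In this case $Q=R^2-\Lambda'+\tOp(N^{-1/2})$.

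Apart from a negligible event, $\{Q\le c\}$ therefore lies between the two events $\{R^2\le c+\Lambda'\pm L^CN^{-1/2}\}$. As $R$ is independent of $(\Lambda',{\mathcal G})$,
\[
P(Q\le c\mid{\mathcal G})=E\{\Psi_r(c+\Lambda')\mid{\mathcal G}\}+\tOp(N^{-1/2}).
\]
Now expand $\Psi_r$, using $\Lambda'^2=\tOp(N^{-1/2})$. The restriction of $H$ to $(DT)^\perp$ is a projection of rank $p$, so $E(\omega^TH\omega)=p/r$. $\Box$

\medskip
\noindent{\bf Lemma 4.} {\em For the field $\xi$ of Lemma 1, $E\Lambda=c^{2/3}N^{-1/3}\kappa_N(c)+\tO(N^{-1/2})$.}

\medskip
\noindent{\bf Proof of Lemma 4}

\smallskip
\noindent Put $\delta=c^{1/3}N^{-1/6}$. Condition on $(\omega,t_1)$, which is independent of $\Pi$; we may assume $\|t_1\|\le L/2$. Let
\[
A=\{(v,a,b):|v-b^Tt_1|\le2L\delta\|b\|\},
\]
and let $\xi^\circ$ be the part of the integral $\xi(t_1)$ taken over the complement of $A$. The increments of $\xi$ within distance $2L\delta$ of $t_1$ depend only on the points in $A$, so they are independent of $\xi^\circ$. By Bernstein's inequality, $\xi(t_1)-\xi^\circ=\tOp(N^{-1/3})$.

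Define $s_0\in T$ by $Ds_0=-P_T\xi^\circ$, and put $t_2=t_1+s_0$. Since $s_0=\tOp(N^{-1/4})$, we may restrict attention to the event $\|s_0\|\le L\delta$, which depends on $\xi^\circ$ alone. After $s$ is replaced by $s_0+s$, the function maximized in $\Lambda$ becomes
\begin{equation}
-2\sqrt c\,\omega^T\xi(t_2)-2\sqrt c\,\omega^T\{\xi(t_2+s)-\xi(t_2)\}-\|Ds+P_T\{\xi(t_2+s)-\xi^\circ\}\|^2 . \label{split}
\end{equation}
The first term has negligible mean. Indeed $E\xi(t_1)=0$, and $\xi(t_2)-\xi(t_1)$ has conditional mean zero given $\xi^\circ$.

For $L\delta\le\|s\|\le2$, (\ref{mod}) shows that the second term is $o(\|s\|^2)$ and that the third is at most $-\|s\|^2/C$. At $s=0$ their sum is $\tOp(N^{-2/3})$. With high probability, then, the supremum may be taken over $\|s\|\le L\delta$. In this range $\xi(t_2+s)-\xi^\circ=\tOp(N^{-1/3})$, so the third term equals $-\|Ds\|^2+\tOp(N^{-1/2})$.

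Given $\xi^\circ$, the map $v\mapsto(v-b^Tt_2)/\delta$ sends the points in $A$ to a Poisson process of intensity $N^{1/2}\delta\,dv\,d\mu=\lambda\,dv\,d\mu$ on a set containing $\{|v|\le L\|b\|\}$. Hence $\sqrt c\,\{\xi(t_2+\delta s)-\xi(t_2)\}$, $\|s\|\le L$, has the law of $(c\lambda/N)^{1/2}W_\lambda(s)=\delta^2W_\lambda(s)$. This law does not depend on $t_2$. Since $-\omega$ has the same law as $\omega$, the supremum of the last two terms of (\ref{split}) has mean $\delta^2\kappa_N(c)+\tO(N^{-1/2})$. $\Box$

\medskip
\noindent{\bf Proof of Theorem 1}

\smallskip
\noindent By Lemma 1, $Q=l(\pi_0)$ satisfies the assumption of Lemma 3 with $\epsilon=0$. Taking ${\mathcal G}$ trivial and using Lemma 4 gives (\ref{main}).

We next show that $\kappa_N(c)\to\kappa$. For $J\ge1$, the functions $a\{I(v\le b^Ts)-I(v\le0)\}$, $\|s\|\le J$, form componentwise a VC class with envelope $CI(|v|\le CJ)$. The squared $L_2(dv\,d\mu)$ norm of this envelope is $O(J)$. Apply the uniform entropy central limit theorem and maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1) to each population, given the number of Poisson points in the support of the envelope, and add the fluctuation of that number. We find that $W_\lambda$ converges weakly to $W$ in the uniform norm on bounded sets, and that
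\[
E\sup_{\|s\|\le J}\|W_\lambda(s)\|^2\le CJ .
\]
Use $(2u-w)_+\le u^2/w$ on each shell $2^jJ<\|s\|\le2^{j+1}J$ and sum over $j\ge0$. This gives
\begin{equation}
E\sup_{s\in T,\ \|s\|>J}\{2\omega^TW_\lambda(s)-\|Ds\|^2\}_+\le C/J . \label{peel}
\end{equation}
Both bounds hold for $W$ as well. The suprema over $\|s\|\le J$ are non-negative, converge in law and are uniformly integrable. By (\ref{peel}), $\kappa<\infty$ and $\kappa_N(c)\to\kappa$, uniformly on compact sets.

Finally, suppose that $\kappa=0$. The supremum in (\ref{k}) is non-negative, and it is positive with positive probability whenever some $\omega^TW(s)$ has positive variance. By continuity in $\omega$, we must have $\int(\omega^Ta)^2|b^Ts|\,d\mu=0$ for all $\omega\in(DT)^\perp$ and $s\in T$. Now $b$ is $(x,0)$ or $(0,x)$, so $b^Ts=x^Tu$ for $s=(u,u)$. Hence $(\omega^Ta)b=0$ almost everywhere, and $\omega^TD=0$ for all $\omega\in(DT)^\perp$. The range of $D$ is then contained in $DT$. This is impossible, because their dimensions are $2p$ and $p$. $\Box$

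\medskip
\noindent{\bf Proof of Theorem 2}

\smallskip
\noindent (i) Suppose that both errors are $o(N^{-1/3})$ along a subsequence. Then $\eta_N\to1$ along it. Applying (\ref{main}) at $\eta_Nc_j$ gives $N^{1/3}(1-\eta_N)\to\kappa c_j^{-1/3}$ for $j=1$ and $j=2$. This contradicts $\kappa>0$.

\smallskip
\noindent (ii) Let ${\mathcal G}$ be generated by the data, $Z$ and $\Pi$, and let $S^\dagger$ be the bootstrap version of $S$. Step 1 of the proof of Lemma 1 holds for the resamples, because the VC bound applies once to the sample and once, conditionally, to the resample.

We repeat Step 2 given ${\mathcal G}$. Each bootstrap draw selects a near observation with probability $\tOp(N^{-1/2})$. By (B), the multiplicities of the near observations can be replaced by independent Poisson variables of mean one, with total discrepancy $\tOp(1)$. Attach these multiplicities $M$ to the corresponding points of $\Pi$, and draw new ones for the unmatched points. The draws from the far observations are handled by (A) as before. Uniformly in $\|t\|\le2L$, we obtain
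\[
S^\dagger(t)=Z^\dagger+Z+Dt+\zeta(t)+\tOp(N^{-1/2}).
\]
Here $\zeta$ is defined as $\xi$ was, from the marked process and with $Ma$ in place of $a$. The vector $Z^\dagger$ is standard normal and independent of $(\zeta,{\mathcal G})$. Since $M$ has exponential moments, $\zeta$ satisfies (\ref{mod}).

The statistic $l^\dagger(\tilde\pi)$ is a minimum over $\tilde t+T$. By Lemma 1(iv), $Z+D\tilde t=\tOp(N^{-1/4})$. Hence Lemma 3 applies with $\epsilon=0$, with $Z^\dagger=R\omega-Dt_0$ in place of $Z$, and with the field
\[
\xi'(t)=Z+D\tilde t+\zeta(\tilde t+t).
\]
As in Lemma 4, the supremum in $\Lambda$ may be restricted to $\|s\|\le L\delta$. Dropping $P_T\xi'$ from the quadratic term then costs $\tOp(N^{-5/12})$. Replacing $\tilde t+t_0$ by $t_3=-D^{-1}Z+t_0$ costs $\tOp(N^{-3/8})$, by (\ref{mod}). Thus
\[
\Lambda=-2\sqrt c\,\omega^T\xi'(t_0)+\Lambda^\dagger+\tOp(N^{-3/8}),
\]
where
\[
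\Lambda^\dagger=\sup_{s\in T,\ \|s\|\le L\delta}\big[-2\sqrt c\,\omega^T\{\zeta(t_3+s)-\zeta(t_3)\}-\|Ds\|^2\big].
\]
The first term of $\Lambda$ has conditional mean zero, by the symmetry of $\omega$.

The mean $E(\Lambda^\dagger\mid{\mathcal G})$ is a function of $(\Pi,Z)$. Fix $Z$, and add a point $(v,a,b)$ to $\Pi$. This changes $\Lambda^\dagger$ by at most $CMN^{-1/2}$. There is no change unless the projection $b_T$ of $b$ on $T$ is non-zero and $|v-b^Tt_3|\le L\delta\|b_T\|$. Over $t_0$, that event has probability $O(L\delta)$. The added point therefore changes $E(\Lambda^\dagger\mid{\mathcal G})$ by $\tO(N^{-2/3})$. The expected number of points with $|v|\le L^2$ is $\tO(N^{1/2})$, so (C) gives
\[
E(\Lambda^\dagger\mid{\mathcal G})=E(\Lambda^\dagger\mid Z)+\tOp(N^{-5/12}).
\]

By the change of variable in Lemma 4, $E(\Lambda^\dagger\mid Z)$ equals $\delta^2\kappa_N^\dagger(c)$ up to a negligible error, where $\kappa_N^\dagger$ is (\ref{kN}) with jumps $Ma$. Since $EM^2=2$, the limiting field is now $\sqrt2\,W$. The proof of Theorem 1 shows that $\kappa_N^\dagger(c)$ converges to (\ref{k}) with $\sqrt2\,W$ in place of $W$. Substituting $s=2^{1/3}s'$, and using that $W(\beta\,\cdot)$ has the law of $\beta^{1/2}W$, we find that this limit is $2^{2/3}\kappa$. Therefore
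\[
P\{l^\dagger(\tilde\pi)\le c\mid{\mathcal G}\}=\Psi_p(c)+\{2^{2/3}\kappa+o(1)\}c^{2/3}\psi_p(c)N^{-1/3}+\tOp(N^{-3/8}),
\]
with a non-random $o(1)$. It follows that for every $\eta>0$, with high probability, $\hat c_\alpha$ lies between the two constants $c_\alpha-(2^{2/3}\kappa\pm\eta)c_\alpha^{2/3}N^{-1/3}$. Apply (\ref{main}) at these constants and let $\eta\to0$. $\Box$

\medskip
\noindent{\bf Proof of Lemma 2}

\smallskip
\noindent Fix $t$ with $\|t\|\le L$. Define $W_{u,t}$ and $K(t)$ as $\hat W_u$ and $\hat\kappa(c)$ were defined, but with the true $a_i$ and $D$ and with the residuals $e_i(t)=e_i-N^{-1/2}b_i^Tt$.

For fixed $|u|\le h$, consider the points $(N\{e_i(t)-u\}/\lambda,a_i,b_i)$ whose first coordinate lies in $[-L^2,L^2]$. Each observation produces such a point with probability $\tO(N^{-2/3})$. Replacing its conditional density by $f_k(0\mid x,z)$ changes the law of the point by $\tO(hN^{-2/3})=\tO(N^{-1})$. By (B), $W_{u,t}$ can be coupled with $W_\lambda$ with uniform error $\tOp(\lambda^{-1/2})$ on $\|s\|\le L$. Hence $EK(t)=\kappa_N(c)+\tO(N^{-1/6})$.

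An observation affects $K(t)$ only if $|e_i|\le2h$, and the expected number of such observations is $O(N^{2/3})$. Each of them changes the supremum by $O(\lambda^{-1/2})$, and only for $u$ in a set of length $\tO(\lambda/N)$. It thus changes $K(t)$ by $\tO\{\lambda^{1/2}/(Nh)\}=\tO(N^{-1/2})$. By (C),
\[
K(t)=\kappa_N(c)+\tOp(N^{-1/6}).
\]

A union bound makes this uniform on a grid of mesh $N^{-1/2}$. Another union bound shows that, with high probability, each slab $\{|e_i-u-b_i^T\beta|\le C/N\}$ with $|u|,\|\beta\|\le h$ contains $O(L)$ observations. Moving $t$ to the nearest grid point therefore changes $W_{u,t}$ by $\tOp(\lambda^{-1/2})$. The estimate is thus uniform in $\|t\|\le L$, and it holds at $\tilde t$.

Bernstein's inequality on the same grid gives $\hat D=D+\tOp(N^{-1/3})$, and $\max_i\|\hat a_i-a_i\|=\tOp(N^{-1/2})$. The sums in $\hat W_u(s)$ have $\tOp(\lambda)$ non-zero terms, uniformly in $u$ and $s$. Hence $\hat W_u=\tOp(\lambda^{1/2})$ and $\hat W_u-W_{u,\tilde t}=\tOp(N^{-1/6})$. Finally, a rotation within $\tOp(N^{-1/3})$ of the identity maps $(DT)^\perp$ onto $(\hat DT)^\perp$. Together these give $\hat\kappa(c)=K(\tilde t)+\tOp(N^{-1/6})$. $\Box$

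\medskip
\noindent{\bf Proof of Theorem 3}

\smallskip
\noindent Put $\hat\epsilon=\gamma(c)^{-1}-1$ and $\epsilon=r\kappa_N(c)/\{2p(cN)^{1/3}\}$. By Lemma 2, $\hat\epsilon=\epsilon+\tOp(N^{-1/2})$. The region (\ref{eel}) contains $\pi_0$ exactly when $Q\le c$, where
\[
Q=l\{\pi_0-\hat\epsilon(\tilde\pi-\pi_0)\}=\min\{\ell(t):t\in T-\hat\epsilon\,\tilde t\}.
\]
By Lemma 1(iv), $-\hat\epsilon\,\tilde t=\epsilon D^+Z+\tOp(N^{-1/2})$. By parts (i) to (iii) of that lemma, translating the constraint set by $\tOp(N^{-1/2})$ changes the minimum by $\tOp(N^{-1/2})$. So Lemmas 3 and 4 apply, and
\[
P(Q\le c)=\Psi_r(c)+\psi_r(c)\{c^{2/3}N^{-1/3}\kappa_N(c)-2c\epsilon p/r\}+\tO(N^{-1/2}).
\]
The expression in braces is zero by the choice of $\epsilon$. $\Box$

\medskip
\noindent{\bf Proof of Theorem 4}

\smallskip
\noindent Take $\theta_{10}=\theta_{20}=0$, and generate the data from uniform variables by the quantile transformation. Let $\Gamma$ be the plane curve
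\[
\theta\mapsto\{\tau(1-\tau)\}^{-1/2}\big(m^{1/2}\{F_1(\theta)-\tau\},\ n^{1/2}\{F_2(\theta)-\tau\}\big).
\]
Lemma 1, applied to the uniform variables, gives $l(\pi_0)={\rm dist}(-Z,\Gamma)^2+\tOp(N^{-1/4})$ uniformly in $F_1$ and $F_2$. It remains to minimize the normal measure of the tube of radius $d=\sqrt c$ about $\Gamma$; the bound we obtain is continuous in $d$.

The curve is continuous, passes through the origin, and is non-decreasing in both coordinates. Every circle about the origin of radius at most $N^{1/2}/C$ therefore meets it in both the closed first quadrant and the closed third quadrant. Fix $\varrho$ with $d<\varrho\le N^{1/2}/C$, and take two such points at radius $(\varrho^2-d^2)^{1/2}$. The discs of radius $d$ about them cover two arcs of the circle of radius $\varrho$. Each arc has half-angle $\arcsin(d/\varrho)$, and their centres are at least $\pi/2$ apart.

The union of the two arcs is shortest when the centres are exactly $\pi/2$ apart. In that case its length equals that of the part of the circle lying within distance $d$ of $\Gamma_0$, the union of the negative horizontal and positive vertical half-axes. Both tubes contain the disc of radius $d$ about the origin. Integrating over $\varrho$, we see that the tube about $\Gamma$ has normal measure at least that of the tube about $\Gamma_0$, up to a uniform $o(1)$.

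Adding over the four quadrants, the complement of the latter tube has measure
\[
\bar\Phi(d)^2+\tfrac12\bar\Phi(d)+\tfrac12\bar\Phi(d)+\tfrac14e^{-d^2/2}.
\]
For attainment, let $(F_1-\tau,F_2-\tau)$ equal $(\theta,-\theta^2)$ for small negative $\theta$ and $(\theta^2,\theta)$ for small positive $\theta$. Then ${\rm dist}(\cdot,\Gamma)\to{\rm dist}(\cdot,\Gamma_0)$ pointwise. $\Box$

\medskip
\noindent{\bf Proof of (\ref{dim})}

\smallskip
\noindent Rescaling $u$ removes $f$. If $G$ is standard normal in $\R^p$, then $E\{(w^TG)^2|G^Tu|\}$ lies between $(2/\pi)^{1/2}\|u\|$ and twice that value. Passing from $G$ to $x$ divides this by $p^{-3/2}E\|G\|^3\in[1,2]$. The increments of $\omega^TW$ thus have variance comparable to $\|u-u'\|$, uniformly in $p$ and $\omega$.

By the bounds of Sudakov and Dudley and Gaussian concentration, the supremum of $\omega^TW$ over $\|u\|\le J$ has mean at least $(pJ)^{1/2}/C$ and second moment at most $CpJ$. Arguing as for (\ref{peel}), we obtain for every $J>0$
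\[
(pJ)^{1/2}/C-CJ^2\le\kappa\le C(pJ)^{1/2}+Cp/J .
\]
Take $J$ to be a small constant multiple of $p^{1/3}$. $\Box$

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. {\em Econometrica} 73.

Barbour, A. D. (1975). A note on the maximum size of a closed epidemic. {\em J. R. Statist. Soc. B} 37.

Chen, S. X. and Cui, H. (2006). On Bartlett correction of empirical likelihood in the presence of nuisance parameters. {\em Biometrika} 93.

Chen, S. X. and Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. {\em Ann. Statist.} 21.

Daniels, H. E. (1974). The maximum size of a closed epidemic. {\em Adv. Appl. Probab.} 6.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. {\em Ann. Statist.} 19.

Goldman, M. and Kaplan, D. M. (2018). Non-parametric inference on (conditional) quantile differences and interquantile ranges, using L-statistics. {\em Econometrics J.} 21.

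Hong, H. and Li, J. (2024). Rate-adaptive bootstrap for possibly misspecified GMM. {\em Econometric Theory}.

Janson, S., Louchard, G. and Martin-L\"of, A. (2010). The maximum of Brownian motion with parabolic drift. {\em Electron. J. Probab.} 15.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\em Ann. Statist.} 18.

Miller, E. (2024). Likelihood-ratio inference on differences in quantiles. arXiv:2401.10233.

Molanes Lopez, E. M., Van Keilegom, I. and Veraverbeke, N. (2009). Empirical likelihood for non-smooth criterion functions. {\em Scand. J. Statist.} 36.

Otsu, T. (2008). Conditional empirical likelihood estimation and inference for quantile regression models. {\em J. Econometrics} 142.

Owen, A. B. (2001). {\em Empirical Likelihood}. Chapman and Hall/CRC.

Parente, P. M. D. C. and Smith, R. J. (2011). GEL methods for nonsmooth moment indicators. {\em Econometric Theory} 27.

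Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. {\em Ann. Statist.} 22.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. {\em Ann. Statist.} 38.

Tsao, M. and Wu, F. (2013). Empirical likelihood on the full parameter space. {\em Ann. Statist.} 41.

Tsao, M. and Wu, F. (2014). Two-sample extended empirical likelihood for estimating equations. arXiv:1412.7206.

van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.

Whang, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. {\em Econometric Theory} 22.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. {\em Probab. Theory Related Fields} 74.

\endgroup

\end{document}
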